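# Online Reconstruction of Partitioned Learned Bloom Filter with Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioned learned Bloom filter (PLBF) saves memory by fitting the false positive rates (FPRs) of its backup filters to the query distribution. However, this distribution drifts, and every reconstruction costs key insertions. Earlier work makes a single reconstruction fast. We ask when to reconstruct, and which filters, so that false positives plus insertions stay close to those of a schedule that knows the future and has the same memory.

Let $B=\log_2(1/F)$, where $F$ is a lower bound on the overall FPR of that schedule. For sufficiently fine score segments and at least one bit per key, we determine the optimal competitive ratio up to constant factors. It does not grow with the number of keys, segments, or regions. Under arbitrary drift, it is $\Theta(\log B)=\Theta(\log\log(1/F))$ for randomized policies and $\Theta(B/\log B)$ for deterministic ones. If the score distribution remains *ideal* in the sense of Sato and Matsui, it is $\Theta(\log B)$ for both, and the thresholds never need to move.

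## 1 Introduction

A Bloom filter [1] trades memory for false positives: each halving of its FPR costs a fixed number of bits per key. Learned Bloom filters [2] improve this trade-off with a classifier. PLBF [3] divides the classifier's score space into $N$ segments, groups them into $k$ regions, and gives each region a backup filter. It spends the most bits per key where non-key queries are densest.

However, this allocation suits only the query distribution for which it was computed. Sato and Matsui [4] point out that drift forces repeated reconstruction, and they greatly accelerate the optimization that each reconstruction requires. What remains is the cost of inserting keys into new filters, and the decision of when to pay it. This suggests a question that, to our knowledge, has not been studied:

> How close can a PLBF that is reconstructed online come to the best sequence of PLBFs chosen in hindsight?

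We propose three policies: *halving*, *sampling*, and *quota*. Each obeys the same memory limit as its competitor in every round. The competitor may use any number of regions and may move its thresholds. We show that (i) randomization improves the optimal ratio exponentially, (ii) ideal distributions, which [4] uses for speed, give the same improvement without randomization, and (iii) in both cases the logarithmic factor multiplies only the competitor's insertions, while the factor on its false positives can be arbitrarily close to 1.

**Table 1.** Competitive ratios, where $B=\log_2(1/F)$. Theorems 2 and 3 state the conditions on segment sizes and memory.

| Policy | Drift | Ratio | Optimal among |
|---|---|---|---|
| Full reconstruction, any timing | Arbitrary | $\Omega(\min\{N,F^{-1/2}\})$ | – |
| Halving (deterministic) | Arbitrary | $O(B/\log B)$ | Deterministic policies |
| Sampling (randomized) | Arbitrary | $O(\log B)$ | All policies |
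| Quota (deterministic) | Ideal | $O(\log B)$ | All policies |

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents the policies, and Section 5 proves the lower bounds. Section 6 discusses the scope of the results. Longer proofs are in the appendices.

## 2 Related Work

Our problem draws on filter design (Section 2.1) and competitive analysis (Section 2.2).

### 2.1 Learned and Workload-Aware Filters

PLBF [3], its fast constructions [4], and the cascaded learned Bloom filter [5] optimize for one query distribution. A similar static allocation is used in LSM-trees [6]. ElasticBF [7] adjusts filter memory as access frequencies change, and Mandarapu and Kunkunuru [8] quantify the benefit of such adjustment. We know of no worst-case guarantee in this literature that charges for reconstruction and compares against a changing offline solution. Adaptive filters [9] address a different problem, namely repeated false positives on individual elements.

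### 2.2 Online Memory Allocation

Reconstruction is a metrical task system [10] with exponentially many states, even after discretization. The closest problem we know is online metric allocation, for which Bansal and Coester [11] give an $O(\log N)$-competitive algorithm on weighted stars with convex costs. There, a change costs in proportion to the amount of resource moved. Rebuilding a filter instead reinserts the same keys whether it gains one bit per key or $B$ bits. Converting between these charges can lose a factor of $B$, exponentially more than our ratio.

Generalized caching [12] has a fixed charge per item, but each item is either present or absent. Block-aware caching [13] has a fixed charge per block, either for fetching or for eviction, and its ratios depend on the cache or block size.

We borrow several ideas. Charging rent for memory comes from Young's Landlord algorithm [14], and comparison with a slightly smaller memory is standard in paging [15, 16]. We use fixed-share updates [17], which Blum and Burch [18] applied to task systems. Evicting extra mass to permit rounding appears in [12]. Our quota policy uses the linear grouping of [19], and Theorem 5 adapts the adversary of [15]. The main new step is the rule for charging rent, which makes the usual fixed-share inequality also pay for reconstruction.

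## 3 Preliminaries

We recall PLBF, define the reconstruction problem, and make two simplifications. We write $[\cdot]$ for an indicator, $z^+=\max\{z,0\}$, and $\mathrm{TV}$ for total variation distance.

### 3.1 Partitioned Learned Bloom Filter

Fix the classifier and a set of $n$ keys. Segment $i\in\{1,\dots,N\}$ contains $w_i\ge1$ keys, since a segment without keys needs no filter. Let $w_{\max}=\max_iw_i$.

As in [3, 4], a filter with FPR $2^{-b}$ uses $cb$ bits per key, where $c$ depends on the filter type. We choose units so that $c=1$ and use the fixed-memory formulation of [4]. A *configuration* is a vector $\mathbf b\in[0,\infty)^N$ with
$$\sum_iw_ib_i\le M.$$
A PLBF with $k$ regions is a configuration that is constant on each region.

### 3.2 Reconstruction Problem

**Definition 1 (workload).** A *workload* is a sequence $\mathbf h^1,\dots,\mathbf h^T\in[0,\infty)^N$. The load $h_i^t$ is the number of non-key queries to segment $i$ in round $t$, multiplied by the price of a false positive relative to a key insertion. The workload is *ideal* if, for every $t$,
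$$h_1^t/w_1\ge h_2^t/w_2\ge\dots\ge h_N^t/w_N.$$

Thus an ideal workload has an ideal score distribution, as defined in [4], in every round.

**Definition 2 (cost).** A *schedule* $\mathbf b$ is a sequence of configurations $\mathbf b^1,\dots,\mathbf b^T$. Its cost is $\mathrm{FP}(\mathbf b)+\mathrm{RC}(\mathbf b)$, where
$$\mathrm{FP}(\mathbf b)=\sum_{t,i}h_i^t2^{-b_i^t},\qquad \mathrm{RC}(\mathbf b)=n+\sum_{t\ge2}\sum_iw_i[b_i^t\ne b_i^{t-1}].$$
Its *overall FPR* is $\mathrm{FP}(\mathbf b)/\sum_{t,i}h_i^t$.

This models filters that are resized by rebuilding them from their keys. Any sequence of PLBFs makes at least $\mathrm{RC}$ insertions, and exactly that many suffice when the regions are fixed. All our policies use fixed regions.

**Definition 3 (competitive ratio).** Fix $F\in(0,1/16]$ and let $B=\log_2(1/F)$. A *competitor* is a schedule with overall FPR at least $F$. A *policy* knows $F$ and chooses $\mathbf b^t$ from $\mathbf h^1,\dots,\mathbf h^t$. It is *$\rho$-competitive* if, on every workload fixed in advance, its expected cost is at most $\rho$ times the cost of every competitor.

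### 3.3 Small Rounds and Levels

For the upper bounds, we may assume that rounds are *small*, meaning $h_i^t\le w_i$. Otherwise, split a round into equal small rounds and simulate the policy on them. Among the resulting configurations, use the one with the fewest false positives on $\mathbf h^t$. This does not increase $\mathrm{FP}$. By the triangle inequality, it does not increase $\mathrm{RC}$ either. On small rounds, our policies choose $\mathbf b^t$ without seeing $\mathbf h^t$.

Next, fix a step $y>0$ and an integer $L\ge1$. *Level* $j\in\{0,\dots,L\}$ means $yj$ bits per key, so the memory budget in levels is $m=M/y$.

**Lemma 1.** For every competitor $\mathbf b$, there is a schedule of levels $\mathbf a$ such that
$$\sum_iw_i\bigl(a_i^t+[a_i^t>0]\bigr)\le m\quad\text{for all }t,$$
$$\mathrm{RC}(\mathbf a)\le\mathrm{RC}(\mathbf b),\qquad \mathrm{FP}(\mathbf a)\le\bigl(4^y+2^{-yL}/F\bigr)\mathrm{FP}(\mathbf b).$$

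*Proof.* Apply $a=\min\{L,(\lfloor b/y\rfloor-1)^+\}$ to each entry. If $a>0$, then $a+1\le b/y$. The value $a$ changes only when $b$ does. Finally, either $a=L$ or $ya\ge b-2y$. Hence $2^{-ya}\le4^y2^{-b}+2^{-yL}$, and we use $\sum_{t,i}h_i^t\le\mathrm{FP}(\mathbf b)/F$. ∎

## 4 Online Reconstruction Methods

We begin with the halving policy (Section 4.1). We then develop an algorithm that maintains distributions over levels. The sampling policy realizes these distributions randomly (Section 4.2), and the quota policy realizes them deterministically (Section 4.3).

### 4.1 Halving Policy

When memory runs out, this policy moves each filter halfway toward its recent demand. If the reduction proves too large, it restores the previous size.

Let $\lambda=2B^{1/8}$, $y=\log_2\lambda$, and $L=\lceil B/y\rceil$. Each segment has its own filter, a current level $j_i$, an old level $o_i$, and a counter $C_i$. These three values start at zero. Its *demand* $d_i$ is the smallest level $j$ with $C_i\le\lambda^j$, or $L$ if there is none.

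**Algorithm 1 (round $t$).**

1. Serve the round with the levels $j_i$.
2. For each $i$, add $h_i^t/w_i$ to $C_i$. If now $d_i>j_i$, set $j_i\leftarrow\max\{d_i,o_i\}$.
3. While $\sum_iw_ij_i>m$, end the current *epoch*: for each $i$, set $o_i\leftarrow j_i$, then $j_i\leftarrow\lfloor(j_i+d_i)/2\rfloor$, then $C_i\leftarrow0$.

The loop terminates because all demands are zero after its first iteration.

**Theorem 1.** On every workload and for every competitor $\mathbf b$, the halving policy costs at most
$$O(B^{3/4})\,\mathrm{FP}(\mathbf b)+O(B/\log B)\,\mathrm{RC}(\mathbf b).$$

Appendix A contains the proof.

### 4.2 Sampling Policy

For the rest of Section 4, fix $\varepsilon\in(0,1/4]$, take $y=\varepsilon$, and set
$$L=\left\lceil\frac1\varepsilon\log_2\frac1{\varepsilon F}\right\rceil,\qquad s=\frac m{8L},\qquad\eta=\frac\varepsilon{64},\qquad\theta=\frac\varepsilon{32L^3}.$$
Then $\log L=O(\log(B/\varepsilon))$. Since $[a>0]\ge a/L$, Lemma 1 gives
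$$\sum_iw_ia_i^t\le m-4s,\qquad\mathrm{FP}(\mathbf a)\le(1+3\varepsilon)\mathrm{FP}(\mathbf b),\qquad\mathrm{RC}(\mathbf a)\le\mathrm{RC}(\mathbf b).\tag{1}$$

#### 4.2.1 Distributions over Levels

Let $x$ be a distribution over levels and $J\sim x$. Write $\mu(x)=\mathbb EJ$ and $\sigma(x)=\frac12\mathbb E|J-\mu(x)|$. Call $x$ *active* if $x(0)<1-\varepsilon$. Its *reserve* is
$$r(x)=\begin{cases}\mu(x)-\varepsilon\sigma(x)/2&(x\text{ is active}),\\0&(\text{otherwise}).\end{cases}$$
The reserve is nonnegative because $\sigma\le\mu$.

Let $\mathrm{Cut}(x)$ be obtained by removing probability mass $\varepsilon$ from the highest levels of $x$ and renormalizing. The next lemma, proved in Appendix B, shows that the reserve bounds the memory of the cut distribution.

**Lemma 2.** Let $p=\mathrm{Cut}(x)$ and $p'=\mathrm{Cut}(x')$.

- (a) $p(j)\le x(j)/(1-\varepsilon)$ for every $j$.
- (b) $\mathrm{TV}(p,p')\le\mathrm{TV}(x,x')/(1-\varepsilon)$.
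- (c) $\mathbb E_{J\sim p}e^{zJ}\le e^{zr(x)}$ for $0\le z\le\varepsilon/(8L)$. In particular, $\mu(p)\le r(x)$.

For a function $v$ from levels to $[0,1/2]$, define the distribution
$$\mathrm{Tilt}(x,v)(j)=x(j)\bigl(1+\bar v-v(j)\bigr),\qquad\bar v=\mathbb E_{J\sim x}v(J).$$
Let $\mathrm{Mix}(x)(j)=(1-\theta^2)x(j)+\theta^2/(L+1)$. Each segment maintains a distribution $x_i$, initialized by applying $\mathrm{Mix}$ to the point mass at level 0.

**Algorithm 2 (round $t$).**

1. Output $p_i^t=\mathrm{Cut}(x_i)$ for each $i$.
2. *Query step.* For each $i$, set $x_i\leftarrow\mathrm{Tilt}(x_i,v)$ with $v(j)=\eta(h_i^t/w_i)2^{-\varepsilon j}$.
3. While $\sum_iw_ir(x_i)>m-2s$, perform a *rent step*: for each active $x_i$, set $x_i\leftarrow\mathrm{Mix}(\mathrm{Tilt}(x_i,v))$ with $v(j)=\theta j$.

The reason for subtracting a multiple of $\sigma$ in the reserve is as follows. A rent step moves $x_i$ by about $\theta\sigma(x_i)$ in total variation. It occurs only when our mean memory exceeds that of $\mathbf a$ by at least $\frac\varepsilon2\sum w_i\sigma(x_i)$, summed over active segments. A fixed-share analysis bounds the total excess rent, so it also bounds the total movement.

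Define the false positives and movement of the output by
$$X=\sum_{t,i}h_i^t\,\mathbb E_{J\sim p_i^t}2^{-\varepsilon J},\qquad V=\sum_{t\ge2}\sum_iw_i\mathrm{TV}(p_i^t,p_i^{t-1}).$$

**Lemma 3.** Let the $w_i$ be arbitrary positive reals with sum $n$, and let all rounds be small. Every round of Algorithm 2 terminates, and every round begins with $\sum_iw_ir(x_i)\le m-2s$. For any random sequence of level vectors $\mathbf a$ with $\mathbb E\sum_iw_ia_i^t\le m-4s$ for all $t$,
$$X+16V\le(1+O(\varepsilon))\,\mathbb E\,\mathrm{FP}(\mathbf a)+O(\varepsilon^{-1}\log L)\,\mathbb E\,\mathrm{RC}(\mathbf a).$$

Appendix C contains the proof.

#### 4.2.2 Guarantee Under Non-Ideal Conditions

A *sample path* draws levels $J_i^t\sim p_i^t$ independently across segments. Consecutive rounds are maximally coupled, so that
$$\Pr[J_i^t\ne J_i^{t-1}]=\mathrm{TV}(p_i^t,p_i^{t-1})=:\tau_i^t.$$
The path *fits* in round $t$ if $\sum_iw_iJ_i^t\le m$.

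The sampling policy has one filter per segment and a sequence of independent sample paths, generated as needed. In each round, it uses the first path that fits.

**Theorem 2.** Suppose that $w_{\max}\le M/(64L^2\ln(n/\varepsilon))$. On every workload and for every competitor $\mathbf b$, the expected cost of the sampling policy is at most
$$(1+O(\varepsilon))\,\mathrm{FP}(\mathbf b)+O\!\left(\frac1\varepsilon\log\frac B\varepsilon\right)\mathrm{RC}(\mathbf b).\tag{2}$$
In particular, it is $O(\log B)$-competitive for $\varepsilon=1/4$.

Whenever the bound on $w_{\max}$ is at least 1, it can be met by subdividing large segments in any way. Subdivision does not change the cost of a competitor.

*Proof.* Consider independent $J_i\sim\mathrm{Cut}(x_i)$ on any set of segments with $\sum w_ir(x_i)\le m-2s$. Let $\zeta=\varepsilon/(8Lw_{\max})$. Lemma 2(c) and Markov's inequality give
$$\Pr\Bigl[\sum w_iJ_i>m-s\Bigr]\le e^{-\zeta s}=e^{-M/(64L^2w_{\max})}\le\varepsilon/n.\tag{3}$$
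Path $\nu$ is used only if all earlier paths fail to fit. This event is independent of path $\nu$ and has probability at most $\varepsilon^{\nu-1}$. Hence the expected false positives are at most $X/(1-\varepsilon)$.

Next, we bound the probability that a given path fits in exactly one of rounds $t-1$ and $t$. Advance its segments one at a time, starting with those whose reserve decreases. Every intermediate state then has total reserve at most $m-2s$.

If advancing segment $i$ changes whether the path fits, then $J_i$ changes and the other segments use more than $m-Lw_i\ge m-s$ memory. These two events are independent. By (3), the probability in question is at most $(\varepsilon/n)\sum_i\tau_i^t$.

Let $\nu$ be the smaller of the path indices used in rounds $t-1$ and $t$. No earlier path fits in round $t$. Either path $\nu$ is used in both rounds and we pay for its changes, or it fits in exactly one and we pay at most $n$. Since $w_i\ge1$, the expected number of insertions in round $t$ is at most
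$$\sum_{\nu\ge1}\varepsilon^{\nu-1}(1+\varepsilon)\sum_iw_i\tau_i^t\le2\sum_iw_i\tau_i^t.$$
The expected total cost is therefore at most $n+X/(1-\varepsilon)+2V$. Now apply Lemma 3, (1), and $n\le\mathrm{RC}(\mathbf b)$. ∎

### 4.3 Quota Policy

Under an ideal workload, the load per key at any point bounds the load per key to its right. This lets a group of neighboring filters represent a distribution over levels without randomness.

**Regions.** Place the segments consecutively on $(0,n]$, giving segment $i$ a half-open interval of length $w_i$. On that interval, let $\varrho_t(u)=h_i^t/w_i$. The function $\varrho_t$ is non-increasing.

Set $P=4L^2$, $K=16L^3$, and $W=n/P$. *Group* $g\in\{0,\dots,P-1\}$ is $(gW,(g+1)W]$. Divide each group into $K$ equal *cells*. The segments whose right endpoints lie in one cell form a region.

**Levels.** Group 0 always uses level $L$. Run Algorithm 2 on the other groups, treating group $g$ as a segment of weight $W$ and load $W\varrho_t(gW)$. For a group with output $p$, maintain integer quotas satisfying
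$$q_j\le Kp(j)<q_j+2.$$
Initially, and whenever this fails for some $j$, reset $q_j$ to $\lfloor Kp(j)-1/2\rfloor^+$.

Assign $q_j$ cells to level $j$. The remaining cells are *spare* and use level $L$. When quotas change, decreases first release cells, and increases then take spare cells. This is possible because $\sum_jq_j\le K$.

**Theorem 3.** Suppose that $M\ge n$ and $w_{\max}\le n/(512L^6)$. The quota policy is deterministic and uses at most $64L^5$ fixed regions. On every ideal workload and for every competitor $\mathbf b$, its cost is at most (2).

*Proof.* Each region contains at most $W/K+w_{\max}\le(1+\frac1{8L})W/K$ keys.

*Memory.* First count each cell as $W/K$ keys. By Lemmas 2(c) and 3, the assigned cells use at most $m-2s$. Group 0 uses $LW=n/(4L)$. Each other group has fewer than $2(L+1)\le4L$ spare cells, so all spare cells use at most $4L^2n/K=n/(4L)$. Since $s\ge n/(2L)$, the sum is at most $m-s$. The true memory is thus at most $(1+\frac1{8L})(m-s)\le m$.

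*False positives.* Every segment placed in group $g\ge1$ has load per key at most $\varrho_t(gW)$. Since $q_j\le Kp(j)$, the assigned cells contribute at most $(1+\frac1{8L})X\le(1+\varepsilon)X$. All other cells have FPR at most $\varepsilon F$ and contribute at most $\varepsilon\,\mathrm{FP}(\mathbf b)$.

*Insertions.* The values of $Kp(j)$ at consecutive resets of $q_j$ differ by some $\Delta\ge1/2$. The quota then changes by at most $\Delta+1\le3\Delta$. The total quota change in a group is therefore at most $6K\sum_t\mathrm{TV}(p^t,p^{t-1})$. Each unit of change rebuilds at most $2W/K$ keys, giving at most $n+12V$ insertions in all.

*Comparison.* Take $\mathbf a$ from (1), and let $a^t(u)$ be its level at position $u$. Draw $U$ uniformly from $(0,W]$ once, and give group $g\ge1$ the level $a^t((g-1)W+U)$. Each group thus copies a random position in the preceding group.

The expected memory and expected $\mathrm{RC}$ of this sequence are at most those of $\mathbf a$. By monotonicity of $\varrho_t$, its expected false positives are
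$$\sum_t\sum_{g\ge1}\varrho_t(gW)\int_{(g-1)W}^{gW}2^{-\varepsilon a^t(u)}\,du\le\sum_t\int_0^n\varrho_t(u)2^{-\varepsilon a^t(u)}\,du=\mathrm{FP}(\mathbf a).$$
Lemma 3 now bounds $X+16V$, and (2) follows. ∎

## 5 Lower Bounds

We now show that the three ratios are optimal. Throughout this section, $N$ is even and all segments have the same size $w$. The bounds hold for arbitrarily large $N$ and use budgets $M\ge n$, so they apply under the hypotheses of Theorems 2 and 3.

**Theorem 4.** For $M=nB/2$, every randomized policy has competitive ratio at least $\lfloor\log_{12}(B/2)\rfloor/24$. This holds even for ideal workloads and competitors with two fixed regions.

*Proof.* Let $D=B/2$ and $R=\lfloor\log_{12}D\rfloor$. The workload consists of independent phases of $R$ rounds. At the start of a phase, draw $z$ uniformly from $[0,D)$.

In round $r$ of the phase, let $\Delta=D/12^r\ge1$ and $l=\Delta\lfloor z/\Delta\rfloor$. Set $h_i=w2^{d_i}$, where
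$$d_i=\begin{cases}D+l&(i\le N/2),\\D-l-\Delta&(i>N/2).\end{cases}$$
This workload is ideal.

Throughout the phase, the competitor uses $D+z$ bits per key on the left half and $D-z$ on the right half. All its FPRs are at least $F$. Both $z-l$ and $l+\Delta-z$ are uniform on $[0,\Delta]$, so its expected false positives in a round are at most $n/(\Delta\ln2)$. These bounds sum to at most $2n$. Its expected cost per phase is thus at most $3n$.

Suppose that the policy uses $\mathbf b$ in a round and pays $\phi=\sum_iw2^{d_i-b_i}$ for false positives. We have $\sum_iw(d_i-b_i)^+\le\phi$ and $\sum_iwd_i=M-n\Delta/2$. Hence
$$\sum_iw|b_i-d_i|\le n\Delta/2+2\phi.$$
Since $\Delta\ge1$, the segments with $|b_i-d_i|\le\Delta$ contain at least $n/2-2\phi$ keys.

Given the past, $d_i$ is uniform over 12 values spaced $\Delta$ apart. The previous value of $b_i$ is therefore within $\Delta$ of $d_i$ with probability at most $1/4$. The policy inserts at least $n/4-2\mathbb E\phi$ keys in expectation, so the round costs at least $n/8$ in expectation. The very first round costs at least $n$ anyway. Comparing $Rn/8$ with $3n$ proves the theorem. ∎

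**Theorem 5.** For $N\ge B$ and $M=n(B-\log_2B)$, every deterministic policy has competitive ratio at least $B/(10\log_2B)$.

*Proof.* Before each round after the first, some segment has $b_i\le B-\log_2B$. Give it load $w2^B/B$, and give the others no load. In the first round, use any segment. The policy pays at least $w$ per round, whether or not it rebuilds that segment.

In each block of $N/2$ rounds, at least $N/2$ segments receive no load. The competitor gives zero bits to $\lceil N\log_2B/B\rceil\le N/2$ of them and $B$ bits per key to the others. This respects the budget.

Apart from its initial construction, the competitor pays at most $4n\log_2B/B$ insertions and $n/(2B)$ false positives per block. The policy pays at least $n/2$ per block. Letting the number of blocks grow gives the bound. ∎

Finally, the ability to rebuild only part of the filter is essential.

**Proposition 1.** Let $N\ge4$ and $M=nB/4$. Any policy that reinserts all $n$ keys at every change has competitive ratio at least $\min\{N,F^{-1/2}\}/6$.

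*Proof.* In each round, give load $w2^B$ to one uniformly random segment. A competitor that gives this segment $B$ bits per key and the others none pays at most $3w$ per round after its initial construction. With probability at least $1/2$, the policy previously gave this segment at most $B/2$ bits per key. It then pays at least $\min\{n,w2^{B/2}\}$. Let the number of rounds grow. ∎

## 6 Discussion

**On the role of ideal distributions.** In [4], ideal distributions make the construction fast. Here they make randomization unnecessary. They do not remove the factor $\log B$, which already arises when two filters share a budget.

**On the number of regions.** The halving and sampling policies use one filter per segment. They ignore the order of the segments, so their guarantees also apply to other collections of Bloom filters sharing a budget. For fixed $\varepsilon$, the quota policy needs only $O(\log^5(1/F))$ regions, however large $N$ is. We do not know the optimal ratio when both sides must use the same small $k$.

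**On the scope of the model.** We allow the queries to drift but keep the keys and classifier fixed. We charge for filter memory, false positives, and insertions, but not for the policy's own computation and state. The constants are large, especially in Theorem 3, and we have not run experiments. The results should be read as asymptotic guarantees.

## 7 Conclusion

Fast construction makes it affordable to refresh a PLBF, but it does not say when to do so. We determined the worst-case price of making that decision online. With the same memory as a competitor that knows the future, the optimal ratio is $\Theta(\log\log(1/F))$. Deterministic policies attain it under ideal drift, whereas under arbitrary drift their optimal ratio is $\Theta(\log(1/F)/\log\log(1/F))$.

## Appendix A: Proof for Theorem 1

Take $\mathbf a$ from Lemma 1, so that $\mathrm{FP}(\mathbf a)\le(\lambda^2+1)\mathrm{FP}(\mathbf b)$. Our false positives at level $L$ total at most $F\sum_{t,i}h_i^t\le\mathrm{FP}(\mathbf b)$, and the initial construction costs $n\le\mathrm{RC}(\mathbf b)$. We omit both below.

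Fix a segment of size $w$ whose level in $\mathbf a$ changes $\chi$ times. Let $o_e,d_e,C_e$ be our level, demand, and counter at the end of epoch $e$, before the halving, with $o_0=0$. Let $a_e$ be the level of $\mathbf a$ in the round in which that epoch ends. Define
$$\alpha_e=(o_e-a_e)^+,\qquad\beta_e=(d_e-a_e)^+.$$

**Cost of an epoch.** Every round served at level $j<L$ begins with $C\le\lambda^j$ and adds at most 1 to $C$. The false positives at that level during one epoch are therefore at most $2w$.

Levels only rise within an epoch, and the first rise reaches at least $o_{e-1}$. Thus at most $2+(d_e-o_{e-1})^+$ levels are held. Each is left at most once, so the epoch costs at most
$$3w\bigl(2+(d_e-o_{e-1})^+\bigr).\tag{4}$$

Call an epoch *steady* if it is neither first nor last and the segment's level in $\mathbf a$ is constant from the end of the previous epoch to the end of this one. At most $\chi+2$ epochs are not steady. By (4), these cost $O(L)\mathrm{RC}(\mathbf a)$ over all segments.

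In a steady epoch, $\mathbf a$ pays $\phi_e=wC_e\lambda^{-a_e}$ for false positives. We have $w\beta_e\le\phi_e$, because $\beta_e\ge1$ implies $C_e>\lambda^{d_e-1}$ and $\lambda^{\beta_e-1}\ge\beta_e$.

If $o_e=a_e=0$, we pay exactly $\phi_e$. Otherwise, $[a_e>0]+\alpha_e\ge1$. By (4), a steady epoch therefore costs at most
$$4\phi_e+6w\bigl([a_e>0]+\alpha_e\bigr)+3w(a_{e-1}-o_{e-1})^+.$$

An epoch is completed only when our levels exceed the budget. Summing over segments and using Lemma 1, every completed epoch satisfies
$$\sum w\bigl([a_e>0]+(a_e-o_e)^+\bigr)\le\sum w\alpha_e.$$
Let $A$ be the sum of $w\alpha_e$ over all segments and completed epochs. Our cost is then
$$O\bigl(L\,\mathrm{RC}(\mathbf a)+\mathrm{FP}(\mathbf a)+A\bigr).\tag{5}$$

**Bounding $A$.** Divide the completed epochs of a segment into at most $\chi+1$ stretches on which $a_e$ is constant. Each epoch after the first of a stretch has one of three types.

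1. The level never rises. Then $o_e\le(o_{e-1}+d_{e-1})/2$, so $\alpha_e\le(\alpha_{e-1}+\beta_{e-1})/2$.
2. The level rises and $d_e>o_{e-1}$. Then $o_e=d_e$, so $\alpha_e=\beta_e$.
3. The level rises and $d_e\le o_{e-1}$. Then $o_e=o_{e-1}$ and $\alpha_e=\alpha_{e-1}$. Moreover, $d_e>(o_{e-1}+d_{e-1})/2$, so the gap $o_e-d_e$ at least halves.

Call the first epoch of the stretch, and each epoch of type 1 or 2, a *head*. Suppose that epoch $e$ comes $j\ge0$ epochs after the latest head. Then $\alpha_e$ equals its value at that head, and
$$\alpha_e\le\beta_e+\min\{\alpha_e,o_e-d_e\}\le\beta_e+2^{-j/2}\sqrt{L\alpha_e}.$$
Let $H$ be the sum of $\sqrt{L\alpha_e}$ over the heads. Summing the last inequality over the stretch gives $\sum\alpha_e\le\sum\beta_e+4H$.

Taking square roots in types 1 and 2 gives
$$H\le L+H/\sqrt2+2\sum\sqrt{L\beta_e}.$$
Since $\beta_e\le L$, we conclude that $\sum\alpha_e\le16L+33\sum\sqrt{L\beta_e}$ on each stretch.

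In a steady epoch, $w\sqrt{L\beta_e}\le\sqrt L\,\phi_e$ because $\beta_e$ is an integer. In any other epoch, it is at most $wL$. Hence
$$A=O\bigl(L\,\mathrm{RC}(\mathbf a)+\sqrt L\,\mathrm{FP}(\mathbf a)\bigr).$$
The theorem follows from (5), since $L=O(B/\log B)$ and $\lambda^2\sqrt L=O(B^{3/4})$. ∎

## Appendix B: Proof for Lemma 2

Part (a) is immediate from the definition.

For (b), let $\tilde x=(1-\varepsilon)p$ and $\tilde x'=(1-\varepsilon)p'$, and let $q,q'$ be the highest levels in their supports. By symmetry, assume either $q<q'$, or $q=q'$ and $\tilde x(q)\le\tilde x'(q)$. Any $j$ with $\tilde x(j)>\tilde x'(j)$ then satisfies $j<q'$, so $\tilde x'(j)=x'(j)$. Thus $\tilde x(j)-\tilde x'(j)\le x(j)-x'(j)$. Summing over these $j$ proves (b).

For (c), if $x$ is not active, then $p$ is the point mass at 0 and the claim holds. Otherwise, write $\mu=\mu(x)$ and $\sigma=\sigma(x)$. Let $G(u)$ be the integral of $J-\mu$ over the highest probability mass $u$ of $x$. The function $G$ is concave on $[0,1]$, vanishes at both ends, and has maximum $\sigma$. Hence $G(\varepsilon)\ge\varepsilon\sigma$. Together with (a), this gives
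$$\mathbb E_p(J-\mu)=-\frac{G(\varepsilon)}{1-\varepsilon}\le-\varepsilon\sigma,\qquad\mathbb E_p(J-\mu)^2\le4L\sigma.$$
Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$\mathbb E_pe^{z(J-\mu)}\le1-z\varepsilon\sigma+4z^2L\sigma\le e^{-z\varepsilon\sigma/2}.$$
Jensen's inequality then gives $\mu(p)\le r(x)$. ∎

## Appendix C: Proof for Lemma 3

Consider any finite initial sequence of steps of the algorithm, and fix a realization of $\mathbf a$. Let $\chi_i$ be the number of changes of $a_i^t$, so that $\mathrm{RC}(\mathbf a)=\sum_iw_i(\chi_i+1)$. Set $\Lambda=\ln((L+1)/\theta^2)$. Since $L\ge1/\varepsilon$, we have $\Lambda=O(\log L)$.

**Blocks.** Divide the updates of segment $i$ into blocks, ending a block after each rent update of that segment. Every block begins immediately after an application of $\mathrm{Mix}$, when every level has probability at least $e^{-\Lambda}$.

Label each update in round $t$ by $a_i^t$, and let $\hat a$ be the largest label in its block. At most $\chi_i$ blocks have nonconstant labels, and $\hat a$ changes at most $2\chi_i$ times.

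Define the *gain* of an update as its change in $\ln x_i(\hat a)$. Over a maximal run of blocks with the same $\hat a$, the gains telescope to at most $\Lambda$. The total gain of segment $i$ is therefore at most
$$(2\chi_i+1)\Lambda.\tag{6}$$
We next bound each gain from below, using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. Let $\tau$ be the total variation distance moved by the update.

**Query updates.** Here $0\le v\le\eta$, so $(\bar v-v(\hat a))^2\le\eta(\bar v+v(\hat a))$. Also, $\tau=\mathbb E(v(J)-\bar v)^+\le\bar v$. Since $v$ is non-increasing, $v(\hat a)\le v(a_i^t)$. Thus
$$\text{gain}\ge(1-17\eta)\bar v+16\eta\tau-(1+\eta)v(a_i^t).\tag{7}$$

**Rent updates.** Let $\mu,\sigma,r$ refer to $x_i$ before the update. Then $\tau\le\theta\sigma+\theta^2$, and
$$\text{gain}\ge\theta(\mu-\hat a)-\theta^2L^2+\ln(1-\theta^2)\ge\theta(\mu-\hat a)-3\theta^2L^2.$$
Because $x_i$ is active, $\mu>\varepsilon$, and so $4\theta L^2\le\mu/(8L)$. Since $16\eta=\varepsilon/4$,
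$$\text{gain}-16\eta\tau\ge\theta\left(\mu-\frac{\varepsilon\sigma}4-4\theta L^2-\hat a\right)\ge\theta\left(\Bigl(1-\frac1{8L}\Bigr)r-\hat a\right).\tag{8}$$

Each block contains at most one rent update. Replacing $\hat a$ by $a_i^t$ in (8) therefore introduces a total error of at most $\theta L\chi_i\le\chi_i$ for segment $i$.

After this replacement, multiply the right-hand side of (8) by $w_i$, sum over the active segments in one rent step, and take the expectation over $\mathbf a$. By the loop condition, the result is at least
$$\theta\left(\Bigl(1-\frac1{8L}\Bigr)(m-2s)-(m-4s)\right)\ge\theta s.\tag{9}$$

**Summation.** Let $Z$ be the number of rent steps. Let $V_0$ be the sum of $w_i\tau$ over all updates, and let $X_0$ be defined like $X$ but with the uncut distributions. Combining (6)–(9) gives
$$\eta\bigl((1-17\eta)X_0+16V_0\bigr)+\theta sZ\le\eta(1+\eta)\,\mathbb E\,\mathrm{FP}(\mathbf a)+3\Lambda\,\mathbb E\,\mathrm{RC}(\mathbf a).\tag{10}$$

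Taking $\mathbf a=0$ bounds $Z$ on any finite workload, so every loop terminates. The initial reserves are zero, and the loop restores the reserve bound before each later round.

Finally, Lemma 2(a), Lemma 2(b), and the triangle inequality give $X\le X_0/(1-\varepsilon)$ and $V\le V_0/(1-\varepsilon)$. Dividing (10) by $\eta(1-17\eta)(1-\varepsilon)$ proves the lemma. ∎
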